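# The Price of "I Don't Know" in Deterministic Learning of Monotone DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to learn an $m$-term monotone DNF on $n$ variables when an adversary may answer "I don't know" on $\ell$ instances. Sloan and Turán gave an algorithm that uses $m+1$ equivalence queries and $n(m+\ell)$ membership queries, and asked for lower bounds. We prove such bounds for deterministic learners with arbitrary hypotheses, when $m$ and $\ell$ are polynomial in $n$.

For $m\ge n$ and suitable $\ell$ of arbitrarily high polynomial degree, their bound is optimal up to a constant factor among learners that ask $O(m)$ equivalence queries. With $rm$ equivalence queries there is a trade-off. If $m\ge n^5$, $\ell=rmn$ and $\log^5 n\le r\le\sqrt n$, the optimal number of queries is $n\ell/r^2$, up to polylogarithmic factors. This is one case of a formula that we prove tight for a range of $\ell$. The matching algorithm uses monotone DNF hypotheses of polynomial size, but does not run in polynomial time.

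## 1 Introduction

Monotone DNF is one of the basic classes that can be learned from membership and equivalence queries. Angluin's algorithm [2] spends one equivalence query to find a positive instance of a new term, and $n$ membership queries to reduce that instance to the term.

Several models allow the teacher to withhold some answers. Angluin and Slonim [4], and later Bshouty and Eiron [7], learned monotone DNF when the missing answers are chosen at random. Sloan and Turán [14] introduced *limited membership queries*, where an adversary chooses them (see also the journal version [3]). They showed that $m+1$ equivalence queries and $n(m+\ell)$ limited membership queries suffice, where $\ell$ counts the "Don't knows." Bisht, Bshouty and Khoury [5] later showed that polynomial-time learnability survives such omissions for every class closed under projection.

In the algorithm of [14], each "Don't know" costs $n$ queries. Sloan and Turán showed that a cost of this order can be forced when there are no equivalence queries, and left open the problem of lower bounds with both kinds of queries. Their hard instances are monomials, which can be learned from $n+1$ equivalence queries alone. Bshouty, Goldman, Hancock and Matar [8] studied how many equivalence queries are needed when all membership queries are answered. We know of no earlier lower bound that grows with $\ell$ for learning monotone DNF from both kinds of queries.

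Any such bound for arbitrary hypotheses must limit the equivalence queries, since the halving algorithm needs only $O(mn)$ of them and no membership queries. We therefore allow $E=rm$ equivalence queries and ask how the cost of a "Don't know" depends on $r$. For deterministic learners and polynomially bounded $m$ and $\ell$, we prove the following.

- If $m\ge n$ and $r$ is bounded, then $\Omega(n(m+\ell))$ queries are necessary at $\ell=n^cE$, for every fixed integer $c\ge1$.
- For $m\ge n$, a guarantee of $\mathrm{poly}(n,m)+n^{1-\varepsilon}\ell$ membership queries requires $mn^{\Omega(1)}$ equivalence queries.
- If $E\ge n^{c+4}$, $\ell=n^cE$ and $\log^5n\le r\le n^{1/(c+1)}$, then the optimal number of queries is $n\ell/r^{c+1}$, up to polylogarithmic factors.

The idea behind the lower bounds is that a counterexample does not say which term it satisfies. Our adversaries use "Don't knows" to keep the learner from extending a counterexample, and decide only at the end which counterexamples share a term. That decision is a hypergraph coloring problem.

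Section 2 gives definitions, and Section 3 describes the basic adversary. The lower bounds are in Section 4. Section 5 presents the matching algorithm and the general form of the trade-off.

## 2 Definitions

We identify an instance with the set $X\subseteq[n]$ of variables that it sets to **zero**. We identify a monotone term with the set of variables that it **omits**, and call this set a *facet*. Thus a target is a family of at most $m$ facets, and $X$ is positive exactly when it is contained in one of them. Logarithms are to base 2.

The limited membership oracle has a fixed set $D$ of at most $\ell$ instances. It answers $\perp$ on $D$ and gives the correct label elsewhere. In the *standard* model of [14], counterexamples lie outside $D$, and the output must be correct outside $D$. In the *strict* model, any misclassified instance can be a counterexample, and the output must be correct everywhere. All our bounds hold in both models.

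Learners are deterministic and are told $n,m,\ell$ and $E$. Let $Q=Q(n,m,\ell,E)$ be the least worst-case number of queries, of both kinds together, made by a learner that asks at most $E$ equivalence queries. Its hypotheses may be arbitrary Boolean functions.

Our adversaries choose their answers adaptively, and then exhibit a target and a set $D$ consistent with those answers. A deterministic learner makes the same run when this target and this $D$ are fixed in advance.

Throughout, $1\le m\le E\le\ell$. We put

$$r=\frac Em,\qquad \lambda=\frac \ell E,\qquad \Phi=\max_{c=1,2,\dots}\left(\frac{\min(n,\lambda^{1/c})}{r}\right)^{c+1}.$$

The expression being maximized is nonincreasing in $c$ once $\lambda^{1/c}\le n$. We always have $E\Phi\le n\ell/r^2$. Also,

$$\text{if }\ell=n^cE\text{ and }r^{c+1}\le n,\text{ then }E\Phi=n\ell/r^{c+1}\text{ and }\Phi\ge\max(n,\lambda).\tag{1}$$

The lower bounds use the following assumption.

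**Assumption A.** The integer $a\ge1$ is fixed, $n$ is sufficiently large, $\ell\le n^a$, and $\Phi\ge\max(n,\lambda)$.

The last condition says that $E\Phi$ is at least as large as $nE$ and $\ell$, the other two terms of our upper bound. Under Assumption A, implied constants may depend on $a$. The maximum defining $\Phi$ is then attained at some $c\le a$. For this $c$, and $q=\min(n,\lambda^{1/c})$, we have

$$\Phi=(q/r)^{c+1},\qquad Eq^c\le\ell,\qquad q/r\ge n^{1/(a+1)},\qquad r\le\sqrt q.\tag{2}$$

The last inequality follows from $\Phi\ge\lambda\ge q^c$.

## 3 A key adversary: merging blocks

The lower bound for monomials in [14] answers $\perp$ on every instance with few zeros. We use the same rule, but treat each positive counterexample from then on as a single variable.

**Lemma 1** *For every integer $b\ge1$ there is a $\gamma>0$ with the following property. Let $v\ge 2b+2$ and $1\le M\le v$. On $v$ variables, an adversary can answer any sequence of at most $\gamma M^{b+1}$ queries, of which at most $v/(2b+2)$ are equivalence queries, so that*

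1. *every equivalence query receives a counterexample that is never answered $\perp$;*
2. *at most $(2^{b+1}v)^b$ instances are answered $\perp$;*
3. *the answers are consistent with a target having at most $2M$ facets.*

**Proof** The adversary keeps a partition of the variables into *blocks*, initially singletons. Let $\|X\|$ be the number of blocks that meet $X$. Each instance labeled 0 is given a *core*, which consists of $b+1$ of its elements lying in distinct blocks at that time.

A membership query on a previous query or counterexample receives the same label as before. Any other query $X$ receives $\perp$ if $\|X\|\le b$, and 0 otherwise.

For an equivalence query $h$, the adversary returns a set $Z$ that consists of $b+1$ singleton blocks and is not a core. The choice of $Z$ is specified below. If $h(Z)=1$, then $Z$ is labeled 0. Otherwise $Z$ is labeled 1 and its elements are merged into one block.

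Such a $Z$ has no earlier label. It has always met $b+1$ blocks, and a negative set of size $b+1$ is its own core. This proves part 1. Every set answered $\perp$ meets at most $b$ blocks of the final partition, and blocks have at most $b+1$ elements. This proves part 2.

To choose $Z$, consider the potential

$$\Psi=\sum_{\text{cores }Y}M^{-\|Y\|}.$$

At least $v/2$ singleton blocks remain. Let $Z$ be a uniformly random set of $b+1$ of them. It contains exactly $j\ge2$ elements of a given core with probability $O(v^{-j})$, and merging then multiplies the contribution of that core by $M^{j-1}\le v^{j-1}$. So the expected increase of $\Psi$ under merging is $O(\Psi/v)$, with constants depending only on $b$.

If $\gamma$ is small, $Z$ is a core with probability at most $1/2$. The increase is nonnegative, so some $Z$ that is not a core gives an increase of $O(\Psi/v)$. The adversary chooses this $Z$.

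There are at most $v$ merges, so together they multiply $\Psi$ by $O(1)$. Each new core adds $M^{-(b+1)}$. Hence $\Psi=O(\gamma)$ at the end, and we choose $\gamma$ so that $\Psi\le1$.

Now color the final blocks independently and uniformly with $M$ colors. The expected number of monochromatic cores is $M\Psi\le M$. Fix a coloring with at most $M$ of them, and give one block of each a private color. Every core meets at least two blocks, because no core was ever merged. So no core is monochromatic any longer.

Take the unions of the color classes as facets. There are at most $2M$, they cover all positive counterexamples, and none contains a set labeled 0. □

## 4 Lower bounds for monotone DNF

### 4.1 The factor $n$ is necessary

We first run many copies of this adversary side by side. The copies are distinguished by address variables, as in the class ADDRESSING [13].

**Theorem 1** *Under Assumption A, if $E\ge n$, then $Q=\Omega(m\Phi)$.*

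**Proof** Take $c$ and $q$ as in (2). For a small constant $\delta>0$, set

$$b=c+1,\quad v=\lfloor\delta q\rfloor,\quad T=\left\lfloor\frac v{2b+2}\right\rfloor,\quad g=\left\lceil\frac{2E}T\right\rceil,\quad M=\left\lfloor\frac m{3g}\right\rfloor,\quad U=\lfloor\gamma M^{b+1}\rfloor,$$

where $\gamma$ comes from Lemma 1. Since $T\le n\le E$, we have $2E/T\le g\le3E/T$. Hence $M\le v$ and $M=\Theta(q/r)$, which tends to infinity by (2).

Use $v$ working variables and $\lceil\log g\rceil$ pairs of address variables. All other variables belong to no facet, so queries containing them are answered 0. For each pair, include the facet consisting of all working and address variables outside that pair. A query missing a pair is therefore answered 1.

Choose $g$ distinct *addresses*, each containing one variable from every pair. The *cell* of address $\alpha$ consists of the instances $\alpha\cup Y$, where $Y$ is a set of working variables. A query that meets every pair and lies in no cell is answered 0. In each cell we run the adversary of Lemma 1, turning its facets $F$ into $\alpha\cup F$. These facets cover no instance that meets every pair and lies outside the cell.

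A cell is *closed* once it has received $T$ equivalence queries or $U$ queries in all. Its facets are then fixed, and new queries in it are answered truthfully. Each equivalence query is restricted to some open cell and answered there.

The target has at most $2Mg+\lceil\log g\rceil\le m$ facets. The number of $\perp$ instances is at most $g(2^{b+1}v)^b=O(Ev^c)$, with a constant independent of $\delta$. By (2), this is at most $\ell$ when $\delta$ is small.

The learner cannot halt while a cell is open. If it did, we could treat its output as one more equivalence query and obtain an error outside $D$. At most $E/T\le g/2$ cells receive $T$ equivalence queries, so at least $g/2$ cells receive $U$ queries. Thus

$$Q\ge gU/2=\Omega(mM^b)=\Omega(m\Phi).\qquad\square$$

**Corollary 2** *Let $n\le m\le n^{O(1)}$.*

*a) For every fixed integer $c\ge1$, if $m\le E=O(m)$ and $\ell=n^cE$, then $Q=\Omega(n(m+\ell))$.*

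*b) For every polynomial $p$ and every $0<\varepsilon\le1$ there is an $\eta>0$ such that the following holds for large $n$. A deterministic learner that uses at most $p(n,m)+n^{1-\varepsilon}\ell$ limited membership queries for every $\ell$ needs more than $mn^\eta$ equivalence queries for some $\ell=n^{O(1)}$.*

**Proof** By (1), Theorem 1 gives $Q=\Omega(n\ell/r^{c+2})$ whenever $\ell=n^cE$ and $r^{c+1}\le n$. This proves (a).

For (b), choose $c$ with $p(n,m)\le n^c$. Put $\eta=\varepsilon/(2c+4)$, $E=\lfloor mn^\eta\rfloor$ and $\ell=n^cE$. Then $Q=\Omega(n^{1-\varepsilon/2}\ell)$. If the learner used at most $E$ equivalence queries, it would make only $O(n^{1-\varepsilon}\ell)$ queries in all. □

### 4.2 A sharper bound for formulas with many terms

In Theorem 1 the learner sees the cell of each counterexample. When there are enough terms, we can withhold this information too, and gain a factor of $r$.

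**Theorem 3** *Under Assumption A, if $\ell\le E^2/n^4$, then $Q=\Omega(E\Phi)$.*

**Proof** Take $c$ and $q$ as in (2), and define the constants

$$\kappa=(a+1)^2+1,\qquad d=2\kappa+1,\qquad z=3\kappa+1,\qquad u=zd+2.$$

Let $v=\lfloor\delta q\rfloor$, where the constant $\delta>0$ is small enough that

$$uv\le n\qquad\text{and}\qquad (E+1)2^u(uv+1)^c\le Eq^c\le\ell.\tag{3}$$

By (2), $E\le E\Phi\le q^{(a+1)^2}\le v^\kappa$ for large $n$.

Suppose that a learner uses at most $E$ equivalence queries and at most $\gamma E\Phi$ queries in all, where $0<\gamma<1/2$ is a small constant to be chosen. By cutting it off, we may assume that it respects these limits on every sequence of answers. We treat its output as an additional equivalence query.

Arrange $uv$ variables in $u$ rows of length $v$. The other variables belong to no facet. Queries containing them are answered 0, and we ignore such queries from now on. A set is *full* if it meets every row, and is a *word* if it has exactly one variable from each row. For each row, the target contains the facet consisting of all the other rows. So every set that is not full is positive, and is answered 1.

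Draw independent uniform words $Z_1,\dots,Z_{E+1}$. The $i$th equivalence query receives the counterexample $Z_i$, labeled opposite to the hypothesis. A membership query on a previous query or counterexample receives the same label as before. Any other full query $X$ receives $\perp$ if $|X\setminus Z_i|\le c$ for some $Z_i$ already used, and 0 otherwise. By (3), at most $\ell$ instances receive $\perp$.

With probability $1-o(1)$, the following three statements hold.

(i) Any two of the $Z_i$ share fewer than $d$ variables.

(ii) Every set $A$ of at most $c+3$ variables lies in at most $2Ev^{-|A|}$ of the $Z_i$.

(iii) Every full set $X$ queried before $Z_i$ is used satisfies $|X\setminus Z_i|>c$.

Indeed, (i) fails with probability $O(E^2v^{-d})=o(1)$. For (ii), we have $v^{c+3}\le\lambda n^3\le E/n$. By the Chernoff bound, each of the polynomially many sets $A$ fails with probability $e^{-\Omega(n)}$. For (iii), $Z_i$ is independent of the interaction before its use. A violation requires it to agree in at least $u-c$ rows with a fixed word contained in $X$. So (iii) fails with probability $O(v^{2\kappa+c-u})=o(1)$.

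Fix an outcome satisfying (i)–(iii). No instance receives two different labels, and no counterexample receives $\perp$. Call the $Z_i$ labeled 1 the *positive words*, and let $\mathcal N$ be the family of full sets labeled 0. Then $|\mathcal N|\le2\gamma E\Phi$. The answering rule, (i) and (iii) give

$$|X\setminus Z|\ge c+1\quad\text{for every }X\in\mathcal N\text{ and every positive word }Z.\tag{4}$$

A family of positive words is *safe* if its union contains no member of $\mathcal N$. It suffices to partition the positive words into at most $m-u$ safe families. Their unions, together with the $u$ facets above, then form a consistent target on which the learner's output is wrong. The next lemma supplies large safe families.

**Lemma 2** *If $\gamma$ is small enough and $n$ is large, every family $R$ of at least $m/2$ positive words contains a safe family of at least $150\,r\sigma^{5/6}$ words, where $\sigma=|R|/(2E)$.*

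**Proof of Lemma 2** Note that $1/(4r)\le\sigma\le1$. For each $X\in\mathcal N$ fix a word $Y_X\subseteq X$. Say that $X$ is *attached* to a positive word $Z$ if $|Y_X\cap Z|\ge d$. By (i), each $X$ is attached to at most $2^u$ words. So there is an $S\subseteq R$ with $|S|\ge|R|/2=\sigma E$ in which every word has at most

$$\Delta=2^{u+1}\gamma\Phi/\sigma$$

attached sets.

The words of $S$ may be concentrated on a few variables. We correct this by passing to a spread subfamily, a device familiar from work on sunflowers [1]. Put $p=2\sigma^{-1/3}/v$, and let $S_A$ be the family of words in $S$ that contain $A$. Among sets $A$ of at most $c+3$ variables, choose one that maximizes $|S_A|p^{-|A|}$.

The empty set gives a value of at least $\sigma E$. By (ii), a set of size at least 3 gives at most $2E(vp)^{-3}=\sigma E/4$. Hence $|A|\le2$. By maximality, a uniform word $W$ from $S_A$ satisfies

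$$\Pr[B\subseteq W]\le p^{|B|}\quad\text{whenever }B\cap A=\emptyset\text{ and }|B|\le c+1.\tag{5}$$

Draw $W_1,\dots,W_t$ independently and uniformly from $S_A$, where $t=\lceil300\,r\sigma^{5/6}\rceil\le600\,r\sigma^{5/6}$. Put $\rho=tp$. Since $r\le\sqrt q$, for large $n$ we have

$$\rho\le1200\,(r/v)\,\sigma^{1/2}\le v^{-1/3}.$$

Call an index $i$ *bad* if $W_i$ equals another $W_j$, or if some set attached to $W_i$ is contained in $\bigcup_jW_j$. Condition on $W_i$. A repetition has probability at most $\rho$, by (5) applied to one variable of $W_i\setminus A$.

For a set $X$ attached to $W_i$, use (4) to choose $c+1$ variables in $X\setminus W_i$. They lie outside $A$. Summing (5) over the ways of assigning them to the other words, we see that all of them are covered with probability at most $\rho^{c+1}$. Thus

$$\Pr[i\text{ is bad}]\le\rho+\Delta\rho^{c+1}\le\rho+2^{u+1}\gamma\,(1200\,q/v)^{c+1}\sigma^{(c-1)/2}.$$

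Since $q/v\le2/\delta$, this is at most $1/8$ for a small enough constant $\gamma$. By Markov's inequality, at least $t/2$ indices are good with probability at least $3/4$.

Next, each $W_i$ meets a given set $Y_X\setminus A$ with probability at most $up$. The probability that some $Y_X\setminus A$ is met by $z$ or more of the $W_i$ is therefore at most

$$|\mathcal N|(u\rho)^z\le u^zv^{\kappa-z/3}=o(1).$$

Fix a sample in which this does not happen and at least $t/2$ indices are good.

The words with good indices are distinct. Suppose their union contains some $X\in\mathcal N$. Then $X$ is attached to none of them, so each has fewer than $d$ variables of $Y_X$. But they cover $Y_X\setminus A$, which has at least $u-2=zd$ elements. So at least $z$ of them meet it, a contradiction. Hence they form a safe family. □

We return to the theorem. Use Lemma 2 to remove safe families until fewer than $m/2$ positive words remain. While $2^{-j-1}<\sigma\le2^{-j}$, there are at most $2^{1-j}E$ words, and each removal takes at least $75\,r\,2^{-5j/6}$ of them. So the number of removals is at most

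$$\sum_{j\ge0}\frac{2m}{75}\,2^{-j/6}<\frac m3.$$

Each remaining word is safe by itself, by (4). This gives fewer than $5m/6$ families. Since $m=E/r\ge n^4/\sqrt n$, we have $5m/6\le m-u$ for large $n$. □

## 5 A matching upper bound

### 5.1 Trading membership queries for equivalence queries

Algorithm DELIMIT of [14] may query every neighbor of every "Don't know" that it meets. The algorithm below asks only the most informative of these queries, and accumulates evidence about a facet over many counterexamples.

Its hypothesis is maintained as in Littlestone's Winnow [11]. The use of membership queries to keep a voting hypothesis small is in the spirit of Hegedűs [9] and Hellerstein et al. [10].

**Theorem 4** *Let $n\ge2$, $m\le E\le\ell$ and $L=\lceil\log(2n\ell)\rceil$. A deterministic, computationally unbounded learner can learn $m$-term monotone DNF with $O(EL^4)$ equivalence queries and*

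$$\ell+O\big(L^5E(n+\Phi)\big)\;\le\;\ell+O\big(L^5(nE+n\ell/r^2)\big)$$

*queries in all. Its hypotheses are monotone DNF formulas with at most $n\ell+O(EL^4)$ terms.*

**Proof** Put $s=\lceil2L^2r\rceil$. The *scales* are those numbers $k=s,2s,4s,\dots$ that are less than $n$. There are at most $L$ of them.

For every $F\subseteq[n]$, the learner keeps a weight $w_0(F)$, and a weight $w_k(F)$ for each scale $k$. All weights start at zero. As soon as $F$ contains a known negative instance, all its weights are set to zero and stay zero. Write $w(X)=\sum_{F\supseteq X}w_0(F)$.

The algorithm is in Figure 1. A *phase* is a call of RAISE. The successive values of $Z$ in a phase are its *roots*, and the last is its *final root*. An instance is *covered* if it is contained in the final root of a completed phase. The dead variables play the role of *OffBits* in [14].

```
LEARN
  repeat
    if some uncovered X, not yet answered ⊥, has 1/(2n) ≤ w(X) < 1
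      query X; if the answer is 1, RAISE(X)
    else
      ask the equivalence query h = {X : X is covered or w(X) ≥ 1}
      if h is correct, output h and halt
      if the counterexample X is positive, RAISE(X)

RAISE(X)
  Z ← X; no variable is dead; CLIMB
  for each scale k
    while A = {F ⊇ Z : |F \ Z| > k} has positive w_k-weight
          and line (*) has received fewer than ⌈Φ⌉ answers 0 in this loop
      among the proper supersets of Z not yet answered ⊥, choose Y
        contained in the largest fraction θ of A, measured by w_k
(*)   query Y
        1: Z ← Y; CLIMB
        0: if θ < 1, divide w_k(F) by 1−θ for all surviving F in A
  double w_0(F) for all F ⊇ Z
  add 2^(−sL) to w_0(F) for all F ⊇ Z with |F \ Z| ≤ s
  for each scale k
    add 2^(−2kL) to w_k(F) for all F ⊇ Z with |F \ Z| ≤ 2k

CLIMB
  while some i ∉ Z is not dead and Z ∪ {i} is not yet answered ⊥
    query Z ∪ {i}
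      1: Z ← Z ∪ {i}
      0: mark i dead
```

Figure 1: The learner of Theorem 4.

All roots are positive, and the weights of a target facet never decrease. Each phase starts from an uncovered instance, so no set is a root in two phases.

There are at most $(n+1)^j\le2^{jL}$ sets $F\supseteq Z$ with $|F\setminus Z|\le j$. The rescaling after line (\*) only restores weight that has just been removed. So a phase adds at most 1 to the total of $w_k$. It starts at an $X$ with $w(X)<1$, so it adds at most 2 to the total of $w_0$.

To bound the number of phases, we show that the queries on line (\*) usually have large $\theta$. For a set $Z$, let $f_c(Z)$ count the $c$-element sets $W\subseteq[n]\setminus Z$ such that $Z\cup W'\in D$ for every nonempty $W'\subseteq W$. Call $Z$ *crowded* if $c!\,f_c(Z)>2\lambda L^c$ for some $1\le c<L$.

**Lemma 3** *Fewer than $EL$ sets are crowded.*

**Proof of Lemma 3** A set of $N\ge1$ vertices of the cube contains at most $N(\log N)^c/c!$ subcubes of dimension $c$. This is a weak form of a theorem of Bollobás and Radcliffe [6], and it has a short inductive proof. The cases $c=0$ and $N=1$ are clear. Otherwise split the set along a coordinate into parts of sizes $N_0\ge N_1\ge1$. A subcube crossing the split is determined by its half in the smaller part. So $c!$ times the number of subcubes is at most

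$$N_0(\log N_0)^c+N_1\big((\log N_1)^c+c(\log N_1)^{c-1}\big)\le N(\log N)^c,$$

because $1+\log N_1\le\log N$.

Now suppose that $E$ sets are crowded for the same $c$. Together with $D$ they form a set of at most $2\ell$ vertices. Each pair $(Z,W)$ counted by $f_c$ gives a different subcube $\{X:Z\subseteq X\subseteq Z\cup W\}$ of this set. There are more than $2\ell L^c/c!$ such pairs, a contradiction. Summing over $c$ proves the lemma. □

**Lemma 4** *If the current root $Z$ is not crowded, then the query on line (\*) at scale $k$ has $\theta\ge k/(s\Phi)$.*

**Proof of Lemma 4** A *frontier set* is a minimal nonempty $W\subseteq[n]\setminus Z$ such that $Z\cup W$ has not been answered $\perp$. Let $g_j$ be the number of frontier sets of size $j$.

For $1\le c<L$, every $c$-subset of a frontier set of size $c+1$ is counted by $f_c(Z)$. The Loomis–Whitney inequality [12] says that, for a finite set of $(c+1)$-tuples, the $c$th power of its size is at most the product of the sizes of its $c+1$ projections that omit one coordinate. Applied to all orderings of the frontier sets of size $c+1$, it gives

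$$(c+1)!\,g_{c+1}\le\big(c!\,f_c(Z)\big)^{(c+1)/c}\le(2L\lambda^{1/c})^{c+1}.$$

Also $(c+1)!\,g_{c+1}\le n^{c+1}$. Hence

$$(c+1)!\,g_{c+1}\le(2Lr)^{c+1}\Phi.\tag{6}$$

Let $F\in A$ have positive weight, so that $|F\setminus Z|>k\ge L$. Since $2^L-1>\ell$, every $L$-subset of $F\setminus Z$ contains a frontier set. This set is not a singleton: after CLIMB, singleton frontier sets consist of dead variables, and $F$ contains no dead variable.

A uniformly random $L$-subset of $F\setminus Z$ contains a given $W$ with probability at most $(L/k)^{|W|}$. Therefore

$$\sum_{\substack{\text{frontier }W\subseteq F\\ 2\le|W|\le L}}(L/k)^{|W|}\ge1.$$

Average this inequality over $F\in A$ with weights $w_k$. Each $Z\cup W$ is contained in at most a fraction $\theta$ of $A$. Using (6) and $2L^2r\le s\le k$, we obtain

$$1\le\theta\sum_{c=1}^{L-1}g_{c+1}(L/k)^{c+1}\le\theta\,\Phi\sum_{c\ge1}\frac{(s/k)^{c+1}}{(c+1)!}\le\frac{\theta\,\Phi s}k.\qquad\square$$

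Suppose that $P$ phases have been completed. By Lemma 3, fewer than $EL$ of them had a crowded root. Assign each other phase to a target facet $F$ containing its final root $Z$, and classify it by $|F\setminus Z|$.

First consider the phases assigned to $F$ with $|F\setminus Z|\le s$. After the first of them, $w_0(F)\ge2^{-sL}$, and each later one doubles $w_0(F)$. As $w_0(F)\le2P$, there are at most $2+sL+\log P$ such phases.

Next consider those with $k<|F\setminus Z|\le2k$, for a scale $k$. After the first of them, $w_k(F)\ge2^{-2kL}$. In each later one, $F$ belongs to $A$ throughout the loop for $k$, so that loop receives $\lceil\Phi\rceil$ answers 0. By Lemma 4, each of these multiplies $w_k(F)$ by $1/(1-\theta)\ge e^{k/(s\Phi)}$. The phase therefore multiplies it by at least $2^{k/s}$. As $w_k(F)\le P$, there are at most $1+2sL+\log P$ such phases.

Altogether,

$$P\le EL+m(L+1)(2+2sL+\log P).$$

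Since $ms=O(EL^2)$ and $\log m\le L$, this gives $P=O(EL^4)$.

We now count queries. No instance is answered $\perp$ twice, so there are at most $\ell$ such answers. Within a phase, at most $n$ answers enlarge the root or kill a variable, and at most $L\lceil\Phi\rceil$ others are 0.

In the main loop, every positive answer or positive counterexample starts a phase. A negative counterexample is uncovered, so it removes at least 1 from the total of $w_0$. A membership answer 0 removes at least $1/(2n)$. The main loop therefore asks at most $3P+1$ equivalence queries and receives at most $4nP$ membership answers 0. This proves termination and the query bounds.

Finally, $h$ is closed under subsets, so it is a monotone DNF whose facets are its maximal sets. Let $X$ be a maximal set that is not a final root. Then $w(X)\ge1$, while for each $i\notin X$ the set $X\cup\{i\}$ is uncovered and has $w(X\cup\{i\})<1$.

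For at most $n\ell$ such $X$, some $X\cup\{i\}$ has been answered $\perp$. For the others, the test in the main loop gives $w(X\cup\{i\})<1/(2n)$ for all $i\notin X$, and hence $w_0(X)>1/2$. There are at most $4P$ of these. So $h$ has at most $n\ell+5P$ terms. □

### 5.2 The trade-off

Theorems 3 and 4 together determine $Q$.

**Corollary 5** *Under Assumption A, if $\ell\le E^2/n^4$ and $r\ge\log^5n$, then*

$$\Omega(E\Phi)\le Q\le E\Phi\,(\log n)^{O(1)}.$$

*In particular, fix an integer $c\ge1$ and let $n^{c+4}\le E\le n^{O(1)}$, $\ell=n^cE$ and $\log^5n\le r\le n^{1/(c+1)}$. Then $Q$ equals $n\ell/r^{c+1}$ up to polylogarithmic factors.*

**Proof** The lower bound is Theorem 3. For the upper bound, apply Theorem 4 with $E'=\lfloor E/\log^5n\rfloor\ge m$ in place of $E$. Since $L=O(\log n)$, the learner asks at most $E$ equivalence queries.

The maximum defining the new value $\Phi'$ is again attained at some $c\le a$, so $\Phi'\le(E/E')^{a+3}\Phi$. The terms $\ell$ and $nE$ are at most $E\Phi$ by Assumption A. The special case follows from (1). □

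**Remark:** Corollary 2(b) has a converse. Fix $0<\eta\le1$ and take $r=\lceil n^\eta\rceil$. The $c$th expression in the definition of $\Phi$ is at most $\min(n^{c+1},\lambda n/r^{c+1})$, so $\Phi\le n^{2/\eta}+\lambda/n$. For polynomially bounded $m$ and $\ell$, apply Theorem 4, raising $\ell$ to $E$ if necessary. It gives $O(mn^\eta\log^4n)$ equivalence queries and $(1+o(1))\ell+mn^{O(1/\eta)}$ queries in all.

**Remark:** The cost $Q/\ell$ of a "Don't know" is not monotone in $\ell$. Take $m=n^6$ and $r=\lceil\log^5n\rceil$. Up to polylogarithmic factors, Corollary 5 gives cost $n$ at $\lambda=n$, cost $n^{3/4}$ at $\lambda=\lceil n^{3/2}\rceil$, and cost $n$ again at $\lambda=n^2$.

## 6 Open problems

Our lower bounds use the determinism of the learner. It would be interesting to find the trade-off for randomized learners when the target and $D$ are fixed before the learner's coins are tossed. We also do not know whether the bounds of Theorem 4 can be attained in polynomial time.

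When $\ell>E^2/n^4$, Theorem 3 does not apply, and Theorems 1 and 4 leave a gap of a factor $r$, apart from logarithms. Closing it would determine the query complexity for formulas with fewer terms.
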